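# Grid Search at Statistical Precision with Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified grids for a regularization parameter approximate the solution path to a fixed optimization tolerance. With $n$ observations, they need order $\sqrt n$ fits to reach the noise level. We determine how many fits are needed to predict as well as the best point of the path, up to a factor $1+\delta$ and a term at the noise level. The setting is penalized least squares with an arbitrary design and an arbitrary signal. For convex penalties the answer is $n^{1/4}$. An adaptive grid attains it, no black-box search does better even for the elastic net, and fixed grids can require $\sqrt n$ points. For the Lasso with $p$ features and Gaussian noise, the usual geometric grid already succeeds with $O(\log p)$ points. This is optimal among black-box searches when $p$ is at most polynomial in $n$. No sparsity, restricted eigenvalue or strong convexity condition is used.

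## 1 Introduction

Many estimators minimize a data-fitting term plus a penalty weighted by a parameter $\lambda$. One usually fits the model on a geometric grid, as in `glmnet` (Friedman et al., 2010), and keeps the fit that does best on held-out data. Each grid point costs a training run, and each omitted value might have been the best one.

Approximate paths address this trade-off from the optimization side. Mairal and Yu (2012) and Giesen et al. (2012) showed that $O(\epsilon_o^{-1/2})$ fits solve the training problem to accuracy $\epsilon_o$ for every $\lambda$. Ndiaye et al. (2019) extended this to a wide class of losses. Following Shibagaki et al. (2015), they also derived a global guarantee on the validation error, and they suggested safely eliminating unpromising parameters to save work. Faster approximations exist for smooth paths (Zhu and Liu, 2021; Dong et al., 2024). Three difficulties remain:

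- The tolerance is constant along the path. The natural tolerance is the statistical error (Bottou and Bousquet, 2008), which is unknown and varies with $\lambda$.
- The validation guarantee needs a strongly convex objective, which excludes the Lasso with $p>n$.
- Optimality refers to the training objective, so it does not say whether a coarser grid would predict worse. In one experiment, Hobson et al. (2026) found that continuous cross-validation improved on a 100-point grid by less than one part in a million.

On the statistical side, geometric grids preserve the standard *upper bounds* on the Lasso error under sparsity and design conditions (Bellec et al., 2018; Chetverikov et al., 2021). The best point of the path can be much better than those bounds. Feng and Simon (2020) compare with the best parameter, but assume that the validation error is minimized over the continuum.

**Contributions.** We approximate each point of the path to within a fraction of its own prediction error, and find the number of fits this takes (Table 1).

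- An adaptive grid does so with $O(n^{1/4})$ fits for every convex penalty (Theorem 1).
- The logarithm of the Lasso risk, floored at the noise variance, is $O(\log p)$-Lipschitz in $\log\lambda$ for every design and signal. This justifies the geometric grid (Theorem 2).
- Matching lower bounds hold even if one only asks for a single fit within a constant factor of the best (Theorem 3).

| Penalty | Ndiaye et al. | Geometric grid | Best bound here | Lower bound, any search |
|---|---|---|---|---|
| Lasso | $\sqrt n$ | $\log p$ | $\min(\log p,n^{1/4})$ | $\log\min(n,p)$ |
| Separable, e.g. elastic net | $\sqrt n$ | $n^{1/4}\sqrt{\log p}$ | $n^{1/4}$ | $n^{1/4}$ |
| Any convex penalty | $\sqrt n$ | $\sqrt n$ (tight for fixed grids) | $n^{1/4}$ | $n^{1/4}$ |

*Table 1. Order of the number of fits, for a fixed range and a fixed relative accuracy. The earlier bound also grows with the signal-to-noise ratio.*

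**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x_+$ for the coordinatewise positive part, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The parameter range is $[\lambda_{\min},\lambda_{\max}]$, and $L=\log(\lambda_{\max}/\lambda_{\min})>0$. Throughout, $\delta\in(0,1]$ and $\alpha\in(0,1)$.

## 2 Problem setup

We observe $y=\mu+\xi\in\mathbb R^n$, where $\mu$ is arbitrary and $\xi\sim\mathcal N(0,\sigma^2I_n)$. For a design $X\in\mathbb R^{n\times p}$, let
$$\hat\beta^{(\lambda)}\in\arg\min_\beta P_\lambda(\beta),\qquad P_\lambda(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\Omega(\beta).$$
The penalty $\Omega$ is proper, closed and convex, and we assume that a minimizer exists for all $y$ and all $\lambda>0$. It is *separable* if $\Omega(\beta)=\sum_j\Omega_j(\beta_j)$. Examples are the Lasso, $\Omega=\|\cdot\|_1$, and the elastic net, $\Omega=\|\cdot\|_1+\frac\gamma2\|\cdot\|^2$.

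The fit $\hat\mu_\lambda=X\hat\beta^{(\lambda)}$ is unique. Its residual, prediction error and floored root risk are
$$r_\lambda=y-\hat\mu_\lambda,\qquad d(\lambda)=\|\hat\mu_\lambda-\mu\|,\qquad \mathcal R(\lambda)=\sigma+\|d(\lambda)\|_{L^2}.$$
On this scale, $\sigma$ is the error made in estimating a single coefficient. A vector $\beta$ is an *$\epsilon_c$-solution* for $\lambda$ if $P_\lambda(\beta)\le\min P_\lambda+\epsilon_c$, as certified for instance by a duality gap.

**Definition 1 (statistical path).** A set $\mathcal P\subset\mathbb R^p$ is a *$(\delta,\epsilon)$-path* if for every $\lambda\in[\lambda_{\min},\lambda_{\max}]$ there is $\beta\in\mathcal P$ with
$$\|X\beta-\hat\mu_\lambda\|\le\delta\,\big(d(\lambda)+\epsilon\big).$$

Such a set contains a model with error at most $(1+\delta)\min_\lambda d(\lambda)+\delta\epsilon$. Here and below, minima over $\lambda$ are taken over the range.

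## 3 Bounds and statistical path

All proofs are in the Appendix.

### 3.1 Preliminary results

The first lemma collects classical properties of proximal maps.

**Lemma 1.** *For all $\lambda,\lambda',c>0$:*

1. *$\frac12\|X\beta-\hat\mu_\lambda\|^2\le P_\lambda(\beta)-\min P_\lambda$ for every $\beta$.*
2. *The map $y\mapsto\hat\mu_\lambda(y)$ is 1-Lipschitz.*
3. *$\hat\mu_{c\lambda}\big(y+(c-1)r_\lambda\big)=\hat\mu_\lambda(y)$. Hence $\|\hat\mu_{\lambda'}-\hat\mu_\lambda\|\le|\lambda'/\lambda-1|\,\|r_\lambda\|$.*

The next lemma bounds the motion of the path by the *increase* of the residual rather than by its size.

**Lemma 2.** *Let $\beta,\beta'$ be $\epsilon_c$-solutions for $\lambda<\lambda'$, with residual norms $u=\|y-X\beta\|$ and $u'=\|y-X\beta'\|$. Put*
$$G=\frac{\lambda'-\lambda}{\lambda'+\lambda}\,(u'^2-u^2).$$
*Then $G\ge-2\epsilon_c$, and $\beta'$ is a $(G_++2\epsilon_c)$-solution for every parameter in $[\lambda,\lambda']$.*

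### 3.2 Two discretizations

**Adaptive grid.** Suppose we know a number $\nu\ge0$ with $|\nu-\|\xi\||\le\epsilon$, and let $\phi(x)=\max(\epsilon,|x-\nu|)$. The triangle inequality gives an observable lower bound on the error of any model:
$$\phi(\|y-X\beta\|)\le\|X\beta-\mu\|+\epsilon.\tag{1}$$
This comparison underlies the discrepancy principle (Morozov, 1966). We use it to set the local tolerance of a bisection scheme of sandwich type (Rote, 1992).

> **Algorithm 1.** Input: $\delta$, $\epsilon>0$, $\nu$, $[\lambda_{\min},\lambda_{\max}]$.
>
> 1. Set $\epsilon_c=(\delta\epsilon/16)^2$. Compute $\epsilon_c$-solutions at $\lambda_{\min}$ and $\lambda_{\max}$.
> 2. While two consecutive grid points $\lambda<\lambda'$ satisfy $G>(\delta/8)^2\max(\phi(u),\phi(u'))^2$, add $\sqrt{\lambda\lambda'}$ to the grid and compute an $\epsilon_c$-solution there.
> 3. Return all computed solutions.

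**Theorem 1 (adaptive grid).** *For every $X$, $\Omega$ and $y$, Algorithm 1 computes at most*
$$2+\frac{128}{\delta}\sqrt{L\Big(\frac\nu\epsilon+L+2\Big)}$$
*solutions. They form a $(\delta,\epsilon)$-path whenever $|\nu-\|\xi\||\le\epsilon$.*

The statement is deterministic and uses no property of the noise distribution. For Gaussian noise, take $\nu=\sigma\sqrt n$ and $\epsilon=\sigma\big(1+\sqrt{2\log(2/\alpha)}\big)$. The algorithm then succeeds with probability at least $1-\alpha$, using
$$O\big(1+(n^{1/4}\sqrt L+L)/\delta\big)$$
fits. An estimate of $\sigma$ with relative error $O(n^{-1/2})$ serves equally well, after enlarging $\epsilon$ by a constant factor.

The exponent has a simple explanation. Full precision is needed only while $\|r_\lambda\|$ is within $O(\sigma)$ of $\sigma\sqrt n$. On that stretch the training loss varies by $O(\sigma^2\sqrt n)$ rather than $\sigma^2n$, and the number of fits scales as the square root of this variation.

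**Geometric grid.** The customary grid needs no knowledge of $\sigma$. Its quality depends on the penalty through
$$K=\begin{cases}1+4\log(2p)&\text{for the Lasso},\\ 3+n^{1/4}\sqrt{\log(2p)}&\text{for a separable penalty},\\ \sqrt n&\text{for any penalty}.\end{cases}$$

**Theorem 2 (geometric grid).** *The following hold for every $X$ and $\mu$.*

*(i) For all $\lambda,\lambda'>0$,*
$$|\log\mathcal R(\lambda')-\log\mathcal R(\lambda)|\le K\,|\log\lambda'-\log\lambda|.$$

*(ii) Let $N=\lceil 8KL/\delta\rceil$ and $\epsilon=9\sigma\delta^{-1}\sqrt{\log(2N/\alpha)}$. Call a grid in the range* fine *if every $\lambda$ in the range is within a factor $e^{\delta/(8K)}$ of a grid point. With probability at least $1-\alpha$, any $\frac{\sigma^2}2$-solutions on any fine grid form a $(\delta,\epsilon)$-path.*

By (i), the geometric grid with $\lceil KL/\delta\rceil+1$ points minimizes $\mathcal R$ up to a factor $1+\delta$. Part (ii) competes with the best parameter for the realized noise. It covers the geometric grid with $N+1$ points, and also grids whose position depends on the data.

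The proof bounds the speed of the path by the degrees of freedom, and the degrees of freedom by the risk. For the Lasso, the second step adapts an argument that Chetverikov et al. (2021) use to control the support size.

### 3.3 Comparison with optimization paths

For least squares, the grid of Ndiaye et al. (2019) takes relative steps of order $\sqrt{\epsilon_o}/\|r_\lambda\|$ to maintain objective accuracy $\epsilon_o$. By Lemma 1, the choice $\epsilon_o=(\delta\epsilon)^2/2$ gives a $(\delta,\epsilon)$-path, and their complexity bound becomes $O(L\|y\|/(\delta\epsilon))$. Wherever the model predicts well, $\|r_\lambda\|$ is about $\sigma\sqrt n$. For $\epsilon\asymp\sigma$, their steps there have size $\delta/\sqrt n$, whatever the penalty.

Theorem 1 takes the square root of this dependence on $n$ and removes the dependence on the signal. For the Lasso, Theorem 2 replaces it by $\log p$.

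### 3.4 Lower bounds on complexity

A *search method* knows $y$, $\sigma$, the range, and an independent copy $y'$ of $y$. It makes $T\ge1$ calls to an exact solver at parameters in the range. Each call returns the minimum-norm solution, its fit and its objective value. The method may be adaptive and randomized, but it has no other access to $X$ or $\Omega$.

This model includes random search, Bayesian optimization, Algorithm 1 and the grids of Ndiaye et al. with exact solves. A method is *non-adaptive* if it chooses all its parameters before the first call.

**Theorem 3 (lower bounds).** *There is an absolute constant $c>0$ with the following property. Fix a range with $\lambda_{\max}\ge10\lambda_{\min}$, let $n$ be large enough, and fix a search method. In each case below, there is a problem on which the stated event has probability at least $1/2$.*

*(a) **Elastic net.** Let $\sigma\le\epsilon\le\sigma\sqrt n/2$, $\theta\ge8\sigma$ and $T\le c\,(\epsilon\sigma\sqrt n)^{1/2}/\theta$. The problem is an elastic net with $p\le n^4$ and some $\gamma>0$. Some $\lambda^\circ$ in the range has $d(\lambda^\circ)\le5\epsilon$, while every computed fit is at distance at least $\theta$ from $\mu$ and at least $\theta/2$ from $\hat\mu_{\lambda^\circ}$.*

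*(b) **Lasso.** Let $q=\min(n,p)$ be large enough, $A\ge1$ and $T\le cA^{-2}\log q$. The problem is a Lasso. Every computed fit has error at least $A\big(\min_\lambda d(\lambda)+\sigma q^{1/20}\big)$.*

*(c) **Fixed grids.** Let the method be non-adaptive, $\theta\ge\epsilon\ge4\sigma$ and $T\le c\,\epsilon\sigma\sqrt n/\theta^2$. The problem has $X=I_n$ and a norm as penalty. Then $\min_\lambda d(\lambda)\le2\epsilon$, while every computed fit has error at least $\theta$.*

Take $\epsilon\asymp\sigma$ and let $\theta$ be a large multiple of $\epsilon$. By (a), order $n^{1/4}$ fits are necessary to come within any given constant factor of $\min_\lambda d(\lambda)+\sigma$. By (c), a fixed grid needs order $\sqrt n$.

If $\delta\epsilon\ge\sigma$, taking $\theta=13\delta\epsilon$ in (a) shows that the computed solutions fail to form a $(\delta,\epsilon)$-path unless $T\gtrsim\delta^{-1}(\sigma\sqrt n/\epsilon)^{1/2}$. For a fixed range, Theorem 1 is therefore tight in $n$, $\epsilon$ and $\delta$ simultaneously.

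In these examples, noise spread over many coordinates decides whether one signal direction is fitted. A related mechanism appears in Chatterjee's (2014) example of a suboptimal least-squares estimator.

## 4 Validation

A standard hold-out argument turns a statistical path into a single estimator.

**Proposition 1.** *Let $\mathcal P$ be a set of $T$ models computed without using $y'$, and let $\hat\beta$ minimize $\|y'-X\beta\|$ over $\mathcal P$. If $\mathcal P$ is a $(\delta,\epsilon)$-path, then with probability at least $1-\alpha$ over $y'$,*
$$\|X\hat\beta-\mu\|\le(1+\delta)\min_\lambda d(\lambda)+\delta\epsilon+2\sigma\sqrt{2\log(T/\alpha)}.$$

For the Lasso, the same grid resolution also controls the error at new design points. Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, independent of $\xi$, and let $\mu=X\beta^*$. Both $\Sigma\succ0$ and $\beta^*$ are arbitrary. Write $\|z\|_\Sigma=(n\,z^\top\Sigma z)^{1/2}$ and $d_\Sigma(\lambda)=\|\hat\beta^{(\lambda)}-\beta^*\|_\Sigma$, so that $d_\Sigma^2/n$ is the excess test error.

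**Proposition 2.** *For the Lasso in this model, there is a constant $C_\alpha$, depending only on $\alpha$, with the following property. Fix $\lambda,\lambda'$ with $K|\log(\lambda'/\lambda)|\le\delta$. With probability at least $1-\alpha$,*
$$d_\Sigma(\lambda)+\sigma\le\frac{\sigma\sqrt n}{C_\alpha K}\quad\Longrightarrow\quad d_\Sigma(\lambda')\le d_\Sigma(\lambda)+C_\alpha\delta\,\big(d_\Sigma(\lambda)+\sigma\big).$$

The premise asks only for an excess test error below a small multiple of $\sigma^2/\log^2(2p)$, together with $n\gtrsim\log^2(2p)$.

## 5 Conclusion

At statistical precision, tuning a convex penalty takes order $n^{1/4}$ fits in the worst case, and tuning the Lasso takes order $\log p$. The elastic net, despite its strongly convex objective, is as hard to tune as any convex penalty.

Several questions remain. The Lasso bounds match only when $\log p=O(\log n)$, and we have not shown that the dependence on $L$ is optimal. Apart from Proposition 2, the results concern prediction at the design points. Logistic regression, non-Gaussian noise in Theorem 2, and several parameters are not covered.

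## Appendix

We use Gaussian concentration in the following form (Boucheron et al., 2013). A 1-Lipschitz function of $\xi$ has variance at most $\sigma^2$, and exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$.

### A.1 Proof of the preliminary results

*Proof of Lemma 1.* Optimality is equivalent to $X^\top r_\lambda\in\lambda\,\partial\Omega(\hat\beta^{(\lambda)})$. Expanding the square around $\hat\beta^{(\lambda)}$ and applying the subgradient inequality gives item 1.

For two responses with fits $z,\tilde z$, monotonicity of $\partial\Omega$ gives $\langle(y-z)-(\tilde y-\tilde z),z-\tilde z\rangle\ge0$. This implies item 2.

Multiplying the optimality condition by $c$ shows that $\hat\beta^{(\lambda)}$ is optimal for the parameter $c\lambda$ and the response $\hat\mu_\lambda+cr_\lambda$. Together with item 2, this proves item 3. ∎

*Proof of Lemma 2.* Let $g(t,\beta)=P_t(\beta)-\min P_t\ge0$. The penalties and the minima cancel in
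$$\lambda'\big[g(\lambda,\beta')-g(\lambda,\beta)\big]+\lambda\big[g(\lambda',\beta)-g(\lambda',\beta')\big]=\tfrac12(\lambda'-\lambda)(u'^2-u^2).$$
Therefore
$$0\le\lambda'g(\lambda,\beta')+\lambda g(\lambda',\beta)\le\tfrac12(\lambda+\lambda')(G+2\epsilon_c).$$
This gives $G\ge-2\epsilon_c$ and $g(\lambda,\beta')\le G+2\epsilon_c$. Since $t\mapsto\min P_t$ is concave, $g(\cdot,\beta')$ is convex. Its maximum on $[\lambda,\lambda']$ is thus attained at an endpoint. ∎

### A.2 Proof of the bound for the adaptive grid

**Correctness.** Let $\lambda<\lambda'$ be consecutive points of the final grid. Put $\bar\phi=\max(\phi(u),\phi(u'))$ and $\varrho=\delta\bar\phi/4$. By Lemmas 1 and 2, every $t\in[\lambda,\lambda']$ satisfies
$$\|X\beta'-\hat\mu_t\|^2\le2G_++4\epsilon_c\le\tfrac3{64}\delta^2\bar\phi^2\le\varrho^2.$$
Also $\|X\beta-\hat\mu_\lambda\|\le\sqrt{2\epsilon_c}\le\varrho$, so $\|X\beta-\hat\mu_t\|\le3\varrho$. Applying (1) to both models gives
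$$\bar\phi\le d(t)+\epsilon+3\varrho\le d(t)+\epsilon+\tfrac34\bar\phi.$$
Hence $\varrho\le\delta(d(t)+\epsilon)$, as required.

**A potential.** Define $\Phi(x)=\int_0^x2s\,\phi(s)^{-2}ds$ and $x_0=2(\nu+\epsilon)$. Since $\int_{\mathbb R}\phi^{-2}=4/\epsilon$, we have $\Phi(x_0)\le16(1+\nu/\epsilon)$. For $s\ge x_0$, we have $\phi(s)\ge s/2$ and so $\Phi'(s)\le8/s$.

Let $u,u'$ be the computed residual norms at any two grid points $\lambda<\lambda'$. Each is within $\epsilon$ of its exact value, so Lemma 1(3) gives
$$u'\le e^L(u+2\epsilon)\le2e^L\max(u,x_0).$$
It follows that
$$\Phi(u')-\Phi(u)\le16(1+\nu/\epsilon)+8(L+\log2)\le B:=16(\nu/\epsilon+L+2).\tag{2}$$

**Counting.** An interval at bisection depth $j\ge0$ has $\frac{\lambda'-\lambda}{\lambda'+\lambda}=\rho_j:=\tanh(L2^{-j-1})$. Let $N_j\le2^j$ be the number of intervals split at this depth, and list them in increasing order.

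The function $\phi$ is convex, so it is at most $\bar\phi$ between $u$ and $u'$. Across a split interval, $\Phi$ therefore increases by at least
$$(u'^2-u^2)/\bar\phi^2>\delta^2/(64\rho_j).$$

The end of one listed interval and the start of the next either coincide or are at least $L2^{-j}$ apart in $\log\lambda$. By Lemma 2, the squared residual norm decreases between them by at most $2\epsilon_c/\rho_j$. As $\phi\ge\epsilon$, the potential decreases by at most $\delta^2/(128\rho_j)$.

Summing and using (2) gives $N_j\le128B\rho_j/\delta^2\le H2^{-j}$, where $H=64LB/\delta^2$. The total number of splits is at most
$$\sum_{j\ge0}\min(2^j,H2^{-j})\le4\sqrt H=\frac{128}\delta\sqrt{L(\nu/\epsilon+L+2)}.\qquad∎$$

### A.3 Proof of the bounds for the geometric grid

Rescale so that $\sigma=1$. Write $h=\hat\mu_\lambda-\mu$ and $R=\mathbb E\|h\|^2$, so that $\mathcal R=1+\sqrt R$.

**Step 1: the speed of the path.** By Lemma 1, the map $(\lambda,y)\mapsto\hat\mu_\lambda(y)$ is locally Lipschitz, hence differentiable almost everywhere. Its Jacobian $J$ in $y$ has norm at most 1. Differentiating Lemma 1(3) at $c=1$ gives
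$$\lambda\,\partial_\lambda\hat\mu_\lambda=-Jr_\lambda=Jh-J\xi.$$
Stein's (1981) identity for Lipschitz maps gives $\mathbb E\operatorname{tr}J=\mathbb E\langle\xi,h\rangle$. Our aim is to show, for almost every $\lambda$, that
$$\|\lambda\,\partial_\lambda\hat\mu_\lambda\|_{L^2}\le\sqrt R+\|J\xi\|_{L^2}\le K\mathcal R(\lambda).\tag{3}$$
For $K=\sqrt n$ this follows from $\|J\xi\|\le\|\xi\|$.

**Step 2: noise in column spans.** Put $\kappa=4\log(2p)$. For $S\subset\{1,\dots,p\}$, let $\Pi_S$ be the orthogonal projection on the span of the columns indexed by $S$. Let $\bar\Pi_S$ project on the span of these columns and $\mu$. Define
$$Z=\max_S\big(\|\bar\Pi_S\xi\|^2-\kappa|S|\big).$$
Since $\mathbb Ee^{\chi^2_k/4}=2^{k/2}$,
$$\mathbb Ee^{Z/4}\le\sum_S2^{(|S|+1)/2}(2p)^{-|S|}\le\sqrt2\,e^{1/\sqrt2}.$$
Jensen's inequality gives $\mathbb EZ\le5$.

**Step 3: the Lasso.** For each $\lambda$ and almost every $y$, $J$ is the orthogonal projection on the span of the columns whose correlation with $r_\lambda$ is $\pm\lambda$ (Tibshirani and Taylor, 2012). This span contains $\hat\mu_\lambda$. Let $S$ index a basis among those columns. Then $J=\Pi_S$, $|S|=\operatorname{tr}J$ and $\bar\Pi_Sh=h$.

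With $Q=\|\bar\Pi_S\xi\|_{L^2}$, Stein's identity and the Cauchy–Schwarz inequality give
$$\mathbb E|S|=\mathbb E\langle\bar\Pi_S\xi,h\rangle\le Q\sqrt R.$$
By Step 2, $Q^2\le\kappa Q\sqrt R+5$, so $Q\le\kappa\sqrt R+\sqrt5$. Since $\|J\xi\|_{L^2}\le Q$ and $K=1+\kappa\ge\sqrt5$, this proves (3). It also shows that
$$\mathbb E\operatorname{tr}J\le K\mathcal R(\lambda)^2\quad\text{for every }\lambda.\tag{4}$$

**Step 4: smooth separable penalties.** Suppose that each $\Omega_j$ is $C^2$ and strongly convex. By the implicit function theorem,
$$J=I-(I+WW^\top)^{-1},\qquad W=X\big(\lambda\nabla^2\Omega(\hat\beta^{(\lambda)})\big)^{-1/2}.$$
The Hessian is diagonal, so $W$ is obtained by rescaling the columns of $X$. We use the known representation (see Dereziński et al., 2020)
$$J=\sum_S\pi_S\Pi_S,\qquad\pi_S=\frac{\det(W_S^\top W_S)}{\det(I+WW^\top)},\qquad\sum_S\pi_S=1.$$
To check it, compute $\det(I+WW^\top+zz^\top)/\det(I+WW^\top)$ in two ways. The rank-one update formula gives $1+z^\top(I-J)z$. Expansion in Gram minors gives $\sum_S\pi_S\big(1+\|(I-\Pi_S)z\|^2\big)$.

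Only linearly independent sets have $\pi_S>0$, so $\sum_S\pi_S|S|=\operatorname{tr}J$. Hence
$$\|J\xi\|^2\le\xi^\top J\xi=\sum_S\pi_S\|\Pi_S\xi\|^2\le\kappa\operatorname{tr}J+Z.$$
Stein's identity gives $\mathbb E\operatorname{tr}J\le\sqrt{nR}$, so $\|J\xi\|_{L^2}\le\sqrt\kappa\,(nR)^{1/4}+\sqrt5$. Since $2R^{1/4}\le\mathcal R$, this proves (3).

**Step 5: integration.** For $I=[\lambda,\lambda']$, let $\Delta_I$ be the diameter of $\{\hat\mu_t:t\in I\}$. By (3) and Minkowski's inequality,
$$|\mathcal R(\lambda')-\mathcal R(\lambda)|\le\|\Delta_I\|_{L^2}\le K\int_I\mathcal R(t)\frac{dt}t.$$
Thus $|t\mathcal R'(t)|\le K\mathcal R(t)$ almost everywhere, which is (i). Substituting (i) in the integral gives
$$\|\Delta_I\|_{L^2}\le\big((\lambda'/\lambda)^K-1\big)\min\big(\mathcal R(\lambda),\mathcal R(\lambda')\big).\tag{5}$$

For a general separable penalty, add $\varsigma\|\beta\|^2$ and replace each $\Omega_j$ by smooth convex functions that epi-converge to it. For fixed $\varsigma>0$, the minimizers converge by strong convexity. Their limit is a $\lambda\varsigma\|\hat\beta^{(\lambda)}\|^2$-solution of the original problem, so its fit tends to $\hat\mu_\lambda$ as $\varsigma\to0$.

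In both limits the risks converge by dominated convergence, because $\|\hat\mu_\lambda(y)-\hat\mu_\lambda(\mu)\|\le\|\xi\|$. The diameter is lower semicontinuous under pointwise convergence. Hence (i) and, by Fatou's lemma, (5) pass to the limit.

**Step 6: proof of (ii).** Let $\lambda_k=\lambda_{\min}e^{k\delta/(8K)}$ and $I_k=[\lambda_k,\lambda_{k+2}]$ for $0\le k<N$. Two parameters of the range within a factor $e^{\delta/(8K)}$ lie in a common $I_k$.

By (5), $\mathbb E\Delta_{I_k}\le0.3\,\delta\mathcal R(\lambda_k)$. By the variance bound, $\mathbb Ed(\lambda_k)\ge\mathcal R(\lambda_k)-2$. As functions of $\xi$, $\Delta_{I_k}$ is 2-Lipschitz and $d(\lambda_k)$ is 1-Lipschitz. Put $x=\sqrt{2\log(2N/\alpha)}\ge1$. With probability at least $1-\alpha$, for all $k$,
$$\Delta_{I_k}\le0.3\,\delta\mathcal R(\lambda_k)+2x,\qquad\mathcal R(\lambda_k)\le d(\lambda_k)+3x.$$
For $\lambda\in I_k$ we have $d(\lambda_k)\le d(\lambda)+\Delta_{I_k}$. Combining the three inequalities gives $\Delta_{I_k}\le\delta d(\lambda)+5x$. A $\frac12$-solution adds at most $1\le x$ to the distance, and $6x\le\delta\epsilon$. ∎

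### A.4 Proof of the lower bounds

By rescaling the problem, we may assume $\sigma=\lambda_{\min}=1$. We draw the problem at random and prove each event with probability at least $1/2$. Some fixed problem then does as well.

**Construction for (a) and (b).** Let $m=\lfloor n/2\rfloor-1$ in (a) and $m=\lfloor q/2\rfloor-1$ in (b). Put $\ell=\log m$ and, in (a), $\eta=\epsilon\sqrt m$. The parameters are as follows.

| | (a) | (b) |
|---|---|---|
| Ridge strength $\Gamma$ | $\sqrt m/\epsilon$ | $0$ |
| Number of copies $D$ | $m^3$ | $1$ |
| Convex function $\psi(t)$ | $t^2/(2\eta)$ | $4\ell^{-1/2}\,t\log t$ |
| Levels $t_i$, with $t_0=0$ | $i\theta\sqrt\eta$ for $i\le\sqrt\eta/\theta$ | $e^i$ for $1\le i\le\ell/4$ |
| Index set $\mathcal J$ | $\eta/20\le t_j\le\eta/10$ | $\ell/8\le j\le\ell/4-1$ |
| Amplitude $\theta_j$ | $\theta$ | $12A\,t_j^{1/2}\ell^{-1/4}$ |
| Unit vector $v\in\mathbb R^m$ | fixed | uniform in $\{\pm m^{-1/2}\}^m$ |

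In (a), the condition $T\ge1$ makes $\sqrt\eta/\theta$ large when $c$ is small, so $|\mathcal J|\ge\sqrt\eta/(40\theta)$. In (b), $|\mathcal J|\ge\ell/9$. Draw $j$ uniformly from $\mathcal J$.

In both cases $0\le t_i\le m$, $0\le\psi(t_i)\le m^2$, $0\le\psi'(t_j)\le m$ and $\theta_j\ge8$. Put
$$M=m^3,\qquad s_i=2m^2-mt_i+\psi(t_i)\in[m^2+\psi(t_i),\,3m^2].$$
The penalty is $\|\beta\|_1+\frac\gamma2\|\beta\|^2$ with $\gamma=\Gamma/m^2\le m^{-3/2}$.

We use four blocks of rows, of sizes $1,1,m,m$. The mean is $\mu=(M,0,0,\theta_jv)$. With $\mathbf e_l$ the standard basis of $\mathbb R^m$, the columns are
$$\begin{aligned}x'_l&=(0,\ M,\ \mathbf e_l,\ 0)/m&&\text{for }1\le l\le m,\\ x_i&=(M,\ -Mt_i,\ 0,\ 0)/s_i&&D\text{ copies for each level }i,\\ x_\star&=(M,\ -Mt_j,\ 0,\ \theta_jv)/s_j&&D\text{ copies}.\end{aligned}$$
There are at most $n^4$ columns in (a) and at most $q$ in (b). Any remaining rows and columns, and the remaining entries of $\mu$, are zero. Only $x_\star$ can fit the last block.

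Write the noise in these blocks as $(g_1,g_2,\zeta,\tilde\zeta)$. We work on the event that $\|(g_1,g_2,\langle v,\tilde\zeta\rangle)\|\le3.5$, that $\|\zeta\|_\infty\le5\sqrt\ell$ and, in (a), that $\|\xi\|\le m/2$. For large $m$, this event and those used in Step 1 hold together with probability at least $0.9$.

**Step 1: choice of $\lambda^\circ$.** We find $\lambda^\circ\in[1,10]$ such that
$$b=\frac{(\zeta-\lambda^\circ\psi'(t_j))_+}{1+\lambda^\circ\Gamma}\quad\text{satisfies}\quad\sum_lb_l=t_j.\tag{6}$$

In (a), let $z=t_j/\eta\in[0.05,0.1]$. Since $m=\Gamma\eta$, equation (6) reads
$$\frac1m\sum_l(\zeta_l-\lambda^\circ z)_+=z\,(\lambda^\circ+1/\Gamma),\qquad\Gamma\ge1.$$
With probability $1-o(1)$, we have $\frac1m\sum_l(\zeta_l)_+\in[0.39,0.41]$ and $\|\zeta_+\|\le\sqrt m$. The left side is then larger at $\lambda^\circ=1$ and smaller at $\lambda^\circ=10$, so a solution exists. It satisfies $\|b\|\le\sqrt m/\Gamma=\epsilon$.

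In (b), define $\tau_0$ by $m\,\mathbb E(\zeta_1-\tau_0)_+=2t_j$. Since $t_j\le m^{1/4}$ and $m\,\mathbb E(\zeta_1-\sqrt\ell)_+=m^{1/2-o(1)}$, we have $\tau_0\ge\sqrt\ell$. Gaussian integration by parts gives
$$\tau_0\,\mathbb E(\zeta_1-\tau_0)_+^2\le\mathbb E\big[\zeta_1(\zeta_1-\tau_0)_+^2\big]=2\,\mathbb E(\zeta_1-\tau_0)_+,$$
so $\mathbb E\|(\zeta-\tau_0)_+\|^2\le4t_j/\sqrt\ell$. By the inequalities of Chebyshev and Markov, with probability at least $0.96-o(1)$,
$$\sum_l(\zeta_l-\tau_0)_+\ge t_j,\qquad\|(\zeta-\tau_0)_+\|^2\le100\,t_j/\sqrt\ell.$$
Some $\tau\in[\tau_0,5\sqrt\ell]$ therefore has $\sum_l(\zeta_l-\tau)_+=t_j$. As $\psi'(t_j)\in[\sqrt\ell/2,\sqrt\ell]$, we can take $\lambda^\circ=\tau/\psi'(t_j)$. Then $\|b\|\le10\,t_j^{1/2}\ell^{-1/4}$.

**Step 2: the fit at $\lambda^\circ$ is good.** For any $\lambda$ and any vector $r$ with first two coordinates $r_1,r_2$, define
$$F_i:=s_i(\langle x_i,r\rangle-\lambda)=Mr_1-2\lambda m^2+\lambda\big(w\,t_i-\psi(t_i)\big),\qquad w:=m-Mr_2/\lambda.\tag{7}$$

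Take $\lambda=\lambda^\circ$. Let $\beta$ put weight $mb_l$ on $x'_l$ and weight $s_j/D$ on each copy of $x_\star$. By (6), $X\beta=\mu+(0,0,b,0)$. Let
$$r=\big(r_1,\ r_2,\ \zeta-b,\ \tilde\zeta-\langle v,\tilde\zeta\rangle v+r_3v\big),$$
with $r=y$ on any remaining rows. Choose $r_2$ so that $w=\psi'(t_j)$, then $r_1$ so that $F_j=0$, and set $r_3=\lambda\gamma s_j^2/(D\theta_j)$. All three numbers are $o(1)$. The optimality conditions hold for the pair $(\beta,r)$:

- $\langle x'_l,r\rangle=\lambda+(\zeta_l-b_l-\lambda\psi'(t_j))/m$. This equals $\lambda(1+\gamma mb_l)$ if $b_l>0$, and lies in $[-\lambda,\lambda]$ otherwise.
- $F_i=-\lambda\big[\psi(t_i)-\psi(t_j)-\psi'(t_j)(t_i-t_j)\big]\in[-\lambda s_i,0]$, so $|\langle x_i,r\rangle|\le\lambda$.
- $\langle x_\star,r\rangle=\lambda+\theta_jr_3/s_j=\lambda(1+\gamma s_j/D)$.

Thus $X\beta$ is the exact fit for the response $X\beta+r$, which is within $3.5+o(1)$ of $y$. Lemma 1(2) gives
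$$\|\hat\mu_{\lambda^\circ}-\mu-(0,0,b,0)\|\le4,\qquad d(\lambda^\circ)\le\|b\|+4.\tag{8}$$

**Step 3: one call tests few indices.** The *base problem* has the same response, with the copies of $x_\star$ replaced by zero columns. Its design does not depend on $(j,v)$. Let $\hat\beta$ and $r$ be its solution and residual at some $\lambda$ in the range, and define $F_i$ and $w$ by (7). We claim that
$$-2\lambda s_i-1\le F_i\le1\quad\text{for all }i.\tag{9}$$

In (b), this follows from $|\langle x_i,r\rangle|\le\lambda$. In (a), compare $\hat\beta$ with the vector that spreads weight $s_0$ evenly over the copies of $x_0$. That vector has residual norm at most $\theta+\|\xi\|\le m$, which gives $\|\hat\beta\|_1\le3m^2$. Copies have equal coefficients by strict convexity, so each is at most $3/m$ in absolute value. Therefore $s_i(|\langle x_i,r\rangle|-\lambda)\le9\lambda m^{-1/2}\le1$ for large $m$, which is (9).

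The last block of $r$ is $\theta_jv+\tilde\zeta$, so
$$s_j(\langle x_\star,r\rangle-\lambda)\in\big[F_j+\tfrac12\theta_j^2,\ F_j+\tfrac32\theta_j^2\big].$$
By (9), $\langle x_\star,r\rangle>-\lambda$. If $\langle x_\star,r\rangle\ge\lambda$, then $F_{j\pm1}-F_j\le2\theta_j^2$. By (7), the convexity of $\psi$ and $\lambda\ge1$, this forces
$$w\in H_j:=\Big[\psi'(t_{j-1})-\frac{2\theta_j^2}{t_j-t_{j-1}},\ \ \psi'(t_{j+1})+\frac{2\theta_j^2}{t_{j+1}-t_j}\Big].$$
If $w\notin H_j$, then $|\langle x_\star,r\rangle|<\lambda$. The true and base problems then have the same solutions, and the solver gives the same answer.

In (a), $H_j=\theta\eta^{-1/2}[j-3,j+3]$. In (b), $H_j\subset4\ell^{-1/2}[j-144A^2,\,j+2+144A^2]$. A given $w$ thus lies in at most $7$ of the intervals in (a), and at most $291A^2$ in (b).

**Step 4: conclusion.** Run the method on the base problem with the same $y$, $y'$ and random seed. If no call of this run has $w\in H_j$, the true run coincides with it, by induction on the calls.

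In (a), the base run is independent of $j$. The probability that some call has $w\in H_j$ is at most $7T/|\mathcal J|$.

In (b), fix $j$ and average over $v$. The $\chi^2$-divergence between the law of $(y,y')$ and its law with zero amplitude is
$$\mathbb E\,e^{2\theta_j^2\langle v,\tilde v\rangle}-1=\cosh(2\theta_j^2/m)^m-1\le e^{2\theta_j^4/m}-1=o(1).$$
Here $\tilde v$ is an independent copy of $v$, and we used $t_j\le m^{1/4}$ and $A^2\le c\log q$. Under zero amplitude the base run is independent of $j$. The probability in question is therefore at most $291A^2T/|\mathcal J|+o(1)$.

For small $c$, both bounds are below $0.1$. With probability at least $0.8$, (8) holds and every computed fit vanishes on the last block. Each such fit is at distance at least $\theta_j$ from $\mu$ and at least $\theta_j-4\ge\theta_j/2$ from $\hat\mu_{\lambda^\circ}$.

In (a), $d(\lambda^\circ)\le\epsilon+4\le5\epsilon$. In (b), for large $q$,
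$$d(\lambda^\circ)+q^{1/20}\le12\,t_j^{1/2}\ell^{-1/4}=\theta_j/A,$$
because $t_j\ge m^{1/8}$. This proves (a) and (b).

**Proof of (c).** On $\mathbb R\times\mathbb R^{n-1}$, let $\mu=(2\theta,0)$ and write $\xi=(g,\zeta)$. Set
$$\Omega(a,b)=\omega\max(|a|,\|b\|/\eta),\qquad\eta=\epsilon/(2\theta)\le\tfrac12.$$
Draw $\omega$ so that $\log(\eta\sqrt n/\omega)$ is uniform on $[L/3,2L/3]$. We work on the event that $|g|\le4$ and $\|\zeta\|/\sqrt n\in[0.9,1.1]$, which has probability at least $0.99$ for large $n$.

Since $\epsilon\le\theta^2/\epsilon\le c\sqrt n$, the parameter $\lambda^\circ=\eta(\|\zeta\|-\epsilon)/\omega$ lies in the range. For the response $(2\theta,\zeta)$, the point $z=(2\theta,\epsilon\zeta/\|\zeta\|)$ is optimal at $\lambda^\circ$. Indeed, its residual has dual norm $\lambda^\circ$ and inner product $\lambda^\circ\Omega(z)$ with $z$. Hence $d(\lambda^\circ)\le\epsilon+|g|\le2\epsilon$.

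Now suppose $d(\lambda)<\theta$. The solution $(a,b)$ is nonzero, so its residual has dual norm exactly $\lambda$:
$$\omega\lambda=|2\theta+g-a|+\eta\|\zeta-b\|.$$
It follows that $\big|\omega\lambda-\eta\|\zeta\|\big|\le3\theta$, and so
$$\Big|\frac{\omega\lambda}{\eta\|\zeta\|}-1\Big|\le\frac{7\theta^2}{\epsilon\sqrt n}\le\frac{7c}T.$$
A non-adaptive grid and $\zeta$ are jointly independent of $\omega$. Each grid point therefore satisfies this inequality with probability $O(c/T)$. A union bound completes the proof. ∎

### A.5 Proof of the validation bounds

*Proof of Proposition 1.* Condition on $\mathcal P$ and $y$. Let $z_*$ be the fit in $\mathcal P$ closest to $\mu$, let $\hat z=X\hat\beta$, and put $x=\sigma\sqrt{2\log(T/\alpha)}$. With probability at least $1-\alpha$, every fit $z$ in $\mathcal P$ satisfies $\langle y'-\mu,z-z_*\rangle\le x\|z-z_*\|$. On this event, the definition of $\hat z$ gives
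$$\|\hat z-\mu\|^2-\|z_*-\mu\|^2\le2\langle y'-\mu,\hat z-z_*\rangle\le2x\big(\|\hat z-\mu\|+\|z_*-\mu\|\big).$$
Thus $\|\hat z-\mu\|\le\|z_*-\mu\|+2x$, and Definition 1 bounds $\|z_*-\mu\|$. ∎

*Proof of Proposition 2.* Take $\sigma=1$, and let $C$ denote constants that depend only on $\alpha$. Almost surely, the Lasso solution is unique and its active columns are linearly independent (Tibshirani, 2013). Its support size is then at most $\operatorname{tr}J$.

Let $\mathcal R=\mathcal R(\lambda)$ be computed conditionally on $X$, and let $k$ be the sum of the support sizes at $\lambda$ and $\lambda'$. Combine Theorem 2(i), (4) and (5) with Markov's inequality and Gaussian concentration. With probability at least $1-\alpha/2$,
$$k\le CK\mathcal R^2,\qquad\|\hat\mu_{\lambda'}-\hat\mu_\lambda\|\le C\delta\mathcal R,\qquad\mathcal R\le d(\lambda)+C.$$

On a fixed subspace of dimension $s+1$, the inequality
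$$\big|\|Xz\|-\|z\|_\Sigma\big|\le\frac{\sqrt{s+1}+x}{\sqrt n}\,\|z\|_\Sigma$$
holds for all $z$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply it with $x^2=2s\log(2p)+C$ to every subspace spanned by $\beta^*$ and $s$ coordinate vectors, for all $s\ge0$. By a union bound, all these inequalities hold with probability at least $1-\alpha/2$.

On the intersection of the two events, the relative distortion of both $\hat\beta^{(\lambda)}-\beta^*$ and $\hat\beta^{(\lambda')}-\hat\beta^{(\lambda)}$ is at most $CK\mathcal R/\sqrt n$. In particular,
$$\mathcal R\le C+d_\Sigma(\lambda)+CK\,d_\Sigma(\lambda)\,\mathcal R/\sqrt n.$$
If $C_\alpha$ is large enough, the premise first gives $\mathcal R\le C(d_\Sigma(\lambda)+1)$, and then makes the distortion at most $1/2$. Consequently,
$$\|\hat\beta^{(\lambda')}-\hat\beta^{(\lambda)}\|_\Sigma\le2\|\hat\mu_{\lambda'}-\hat\mu_\lambda\|\le C\delta\,(d_\Sigma(\lambda)+1).$$
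The triangle inequality gives the claim. ∎
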